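# On the Error of the Normal Approximation for the Kernel Estimator of the Conditional Mode

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Reweighted Nadaraya Watson (RNW) estimator of the conditional mode is known to be asymptotically normal. This study finds the error of that approximation, in total variation and with exact constants, for covariates in $\mathbb R^d$ and responses in $\mathbb R^q$. We assume independent data, an interior design point, a smooth radial response kernel, and a conditional density with three bounded continuous derivatives and a unique nondegenerate mode. The bandwidths $h,b$ obey mild upper bounds, and $nh^db^{q+4}\to\infty$ at any speed. The error is the sum of two terms. One is a skewness term of order $(nh^db^{q+2})^{-1/2}$. The other is caused by spurious peaks, is exponentially small in $nh^db^{q+4}$, and is obtained in closed form. When $h=b$ and the third derivative at the mode is nonzero, the distance to the nearest normal law changes its behaviour at an explicit multiple of $\log n$.

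**Key words:** Conditional mode, reweighted Nadaraya Watson estimator, total variation, asymptotic expansion, Kac-Rice formula

## INTRODUCTION

Estimating a mode by the maximizer of a kernel density estimate goes back to Parzen (1962), who proved asymptotic normality. Samanta (1973) treated multivariate densities. Eddy (1980), Romano (1988), Mokkadem and Pelletier (2003) and Yamasaki and Tanaka (2023) refined the first order theory. For the conditional mode, Samanta and Thavaneswaran (1990) obtained a normal limit with Nadaraya Watson weights. Salha and El Shekh Ahmed (2009) did so with the RNW weights of Hall *et al.* (1999), for a scalar covariate and a scalar response. Later work covers local polynomial fitting (Yao *et al.*, 2012), confidence sets for local modes (Chen *et al.*, 2016) and estimators built on quantile regression (Ota *et al.*, 2019; Zhang *et al.*, 2023). Bachoc and Fathi (2023) bounded the Wasserstein distance to normality for general M-estimators. None of these results identifies the leading term of the error in the normal approximation.

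Let $(X_i,Y_i)$, $i\le n$, be i.i.d. in $\mathbb R^d\times\mathbb R^q$, with design density $g$ and conditional density $f(y|x)$. Fix $x$ and let $M=M(x)$ maximize $f(\cdot|x)$. For a kernel $L$ put $L_b(y)=b^{-q}L(y/b)$, and let $M_n$ be any measurable maximizer of

$$f_n(y|x)=\sum_{i=1}^n w_iL_b(y-Y_i).$$

The RNW weights sum to one and are proportional to $\tau_iK(t_i)$, where $t_i=(X_i-x)/h$. Here $(\tau_i)$ maximizes $\sum\log\tau_i$ among positive probability vectors with $\sum\tau_it_iK(t_i)=0$. If there is no such vector, take $\tau_i=1/n$. If all $K(t_i)$ vanish, take $w_i=1/n$.

In this study, the weak limit in Theorem 2 of Salha and El Shekh Ahmed (2009) is replaced by an expansion. Under Conditions 1-4 below, a nonrandom affine standardization $T_n$ of $M_n$ satisfies

$$\sup_U\Big|\Pr(T_n\in U)-\int_U(\phi+\sigma_nP+\omega_nQ)\Big|=o(\sigma_n+\omega_n). \tag{1}$$

The supremum is over Borel sets, $\phi$ is the standard normal density on $\mathbb R^q$, and $P,Q$ are explicit. The orders are

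$$\sigma_n\asymp(nh^db^{q+2})^{-1/2},\qquad \omega_n\asymp v_n^{k-4}e^{-v_n^2/2},\qquad v_n^2\asymp nh^db^{q+4},$$

where $k$ is the multiplicity of the least curvature at the mode. The estimated curvature has relative error of order $1/v_n$. Nevertheless, no pure power of $1/v_n$ occurs in Eq. 1, however slowly $v_n$ grows. The term $\omega_nQ$ takes its place. To our knowledge, Eq. 1 and this term are new even for Parzen's estimator, which Theorem 1 covers.

Several ideas in the proof have precedents. Skovgaard (1990) studied the density of an M-estimator through the intensity of local extrema. For a signal in Gaussian noise, Cheng and Schwartzman (2017) bounded the probability of extra peaks exponentially, and Green and Taylor (2025) gave second order expansions of the peak intensity. Geshkovski *et al.* (2024) combined the Kac-Rice formula with Edgeworth expansions to count the modes of a kernel estimate. The new step here is a local test which shows that certain local maxima are not global. To leading order, the maxima it rejects carry all the excess mass of the intensity. An upper bound for the law of $M_n$ therefore becomes an asymptotic equality.

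## CONDITIONS

**Condition 1.** $K$ is a probability density on $\mathbb R^d$ with $K(-t)=K(t)\le C(1+|t|)^{-d-6}$. $L$ is a radial Schwartz function on $\mathbb R^q$ with integral one.

**Condition 2.** $g$ is bounded, positive at $x$ and Lipschitz near $x$.

**Condition 3.** $f(y|x')$ and its partial derivatives in $(x',y)$ up to order three are bounded and continuous on $\mathbb R^{d+q}$. The maximizer $M$ is unique, and $A=-\nabla_y^2f(M|x)$ is positive definite.

**Condition 4.** $b\to0$, $\;h\log(1/b)\to0$, $\;nh^db^{q+4}\to\infty$ and $nh^{d+4}b^{2q+4}\to0$.

Condition 1 asks more of the kernels than Salha and El Shekh Ahmed (2009) do, but it admits the normal kernel of their applications. For $d=q=1$ and $h=b$, Condition 4 reads $nh^6\to\infty$ and $nh^{11}\to0$. Remark 1 explains the lower bound.

The first theorem is conditional on the design and allows general, possibly negative, weights. There the following condition replaces Conditions 2 and 4.

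**Condition 5.** The $X_i$ and $w_i$ are nonrandom and may depend on $n$. The $Y_i$ are independent with densities $f(\cdot|X_i)$. With $N=1/\sum w_i^2$ and $\delta_n=b+\sum|w_i||X_i-x|$,

$$\sum w_i=1,\quad \sum|w_i|\le C,\quad \max|w_i|\le C/N,\quad b\to0,\quad\delta_n\log(1/b)\to0,\quad Nb^{q+4}\to\infty .$$

Parzen's estimator is the case $X_i=x$, $w_i=1/n$.

## MAIN RESULTS

We first define the terms of the expansion. Six lemmas then lead to Theorem 1, and a seventh leads to Theorem 2 for the RNW estimator. The letters $c,C$ denote positive constants that do not depend on $n$.

Let $\alpha=\alpha_1=\dots=\alpha_k<\alpha_{k+1}\le\dots\le\alpha_q$ be the eigenvalues of $A$. Let $\mathbb S_A$ be the unit sphere of the eigenspace of $\alpha$, and $\varpi$ its uniform probability measure. Put

$$f_0=f(M|x),\qquad R_j=\int(\partial_1^jL)^2,\qquad r^2=\frac{R_2^2}{R_1R_3}\in(0,1),\qquad\theta=1+2r^2 .$$

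With $\gamma(z)=-\frac12\nabla_y^3f(M|x)[A^{-1}z,A^{-1}z,\cdot\,]$, define $P=\operatorname{div}(\gamma\phi)$ and

$$Q(z)=\frac{3\sqrt3\,r^2}{\theta^{3/2}}\,\phi(z)\int_{\mathbb S_A}\Big(1-\frac{(\mathbf e\cdot z)^2}{\theta}\Big)e^{r^2(\mathbf e\cdot z)^2/\theta}\,\varpi(d\mathbf e).$$

Both are Schwartz functions, and $P$ is odd while $Q$ is even. Both have integral zero. For $Q$ this is because $\frac12-r^2/\theta=1/(2\theta)$. Finally, let

$$\sigma^2=\frac{f_0R_1}{Nb^{q+2}},\qquad v^2=\frac{\alpha^2Nb^{q+4}}{f_0R_2},$$

$$\omega=\frac{(8/27)^{(k-1)/2}}{\sqrt2\,\Gamma(k/2)}\prod_{j>k}\frac{(\alpha_j-\alpha/3)^{3/2}}{\alpha_j(\alpha_j-\alpha)^{1/2}}\;v^{k-4}e^{-v^2/2}. \tag{2}$$

Conditions 1, 3 and 5 are assumed in Lemmas 1-6. Let $\bar f=\mathrm Ef_n(\cdot|x)$ and let $\mu$ be its maximizer. Put $\bar A=-\nabla^2\bar f(\mu)$, $V=\operatorname{Cov}\nabla f_n(\mu|x)$ and

$$T=V^{-1/2}\bar A(M_n-\mu).$$

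Write $u=b/\sigma$ and $\nu=Nb^q$. Then

$$v\asymp u\to\infty,\qquad \nu b^4\asymp u^2,\qquad \nu^{-1/2}\asymp b\sigma=o(\sigma),\qquad b^{-1}\le C\nu^{1/2}.$$

We work with

$$H(s)=\frac{f_n(\mu+bs|x)}{b\sigma},\qquad m=\mathrm EH,\qquad W=H-m,\qquad \xi_i=\frac{Y_i-\mu}{b}.$$

The field $H$ is maximal at $\hat s=(M_n-\mu)/b$. Let $J(s)=(\partial^\beta H(s))_{1\le|\beta|\le4}$, let $\Sigma(s)$ be its covariance matrix, and let $\Sigma_1(s)=\operatorname{Cov}\nabla H(s)$. Let $\Sigma^*$ have the entries $R_1^{-1}\int\partial^\beta L\,\partial^{\beta'}L$. The functions $\partial^\beta L$ are linearly independent, as their Fourier transforms show, so $\Sigma^*$ is positive definite. Its entries vanish when $|\beta|+|\beta'|$ is odd, and its gradient block is $I$.

### Lemma 1

For large $n$ the maximizer $\mu$ is unique, $\mu=M+O(\delta_n)$, $\bar A=A+O(\delta_n)$ and

$$\bar f(\mu)-\bar f(\mu+y)\ge c\min(|y|^2,1)\quad\text{for all }y. \tag{3}$$

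Also $\nabla m(0)=0$ and $\nabla^2m(0)=-u\bar A$. Uniformly on bounded sets of $s$,

$$\nabla^3m=ub\{\nabla_y^3f(M|x)+o(1)\},\qquad |\nabla^4m|+|\nabla^5m|=O(ub),\qquad \Sigma(s)=c_n\Sigma^*+O(b\delta_n),$$

where $c_n=1+O(\delta_n)$ is a scalar.

**Proof.** We have $\bar f=\sum w_iL_b*f(\cdot|X_i)$. By Condition 3, $\bar f$ and its first two derivatives differ uniformly from those of $f(\cdot|x)$ by $O(\delta_n)$. A Lipschitz density vanishes at infinity, so the maximum at $M$ is well separated. This gives the first assertions.

The third derivatives of $f$ are bounded and continuous, and the total absolute weight outside any fixed neighbourhood of $x$ tends to zero. Hence $\nabla^3\bar f(\mu+bs)\to\nabla^3_yf(M|x)$. Placing further derivatives on $L_b$ gives $\nabla^j\bar f=O(b^{3-j})$ for $j=4,5$.

Put $\tilde f=\sum Nw_i^2f(\cdot|X_i)$. Since $\mathrm E\,\partial^\beta L(s-\xi_i)=O(b^{q+1})$ for $|\beta|\ge1$, the entries of $\Sigma(s)$ are

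$$\frac1{f_0R_1}\int\partial^\beta L(t)\,\partial^{\beta'}L(t)\,\tilde f(\mu+b(s-t))\,dt+O(b^{q+2}).$$

Because $Nw_i^2\le C|w_i|$, we have $\tilde f(\mu)=f_0+O(\delta_n)$ and $\nabla\tilde f(\mu)=O(\delta_n)$. Also $\nabla^2\tilde f$ is bounded. Take $c_n=\tilde f(\mu)/f_0$. ∎

### Lemma 2

Uniformly in integers $S\ge1$,

$$\Pr(|\hat s|\ge S)\le C\sum_{j\ge S}j^{q-1}e^{-cu^2j^4}+O(\nu^{-1}).$$

For fixed $S,\Lambda$ and large $n$, with $c$ independent of $S$ and $\Lambda$,

$$\Pr\Big(\sup_{|s|\le S+1}|\nabla^5W|>\Lambda u\Big)\le C_Se^{-c\Lambda^2u^2}.$$

**Proof.** Let $D=b\sigma W=b^{-q}\sum w_i\{L(\cdot-\xi_i)-\mathrm EL(\cdot-\xi_i)\}$. We use Bernstein's inequality in a Hilbert space (Pinelis, 1994): independent centred vectors with $\|\zeta_i\|\le a$ and $\sum\mathrm E\|\zeta_i\|^2\le s^2$ satisfy

$$\Pr\Big(\Big\|\sum\zeta_i\Big\|\ge t\Big)\le2\exp\{-t^2/(2s^2+2at)\}.$$

Apply it in the $L^2$ Sobolev space of order $q+6$ on a ball of radius one. The density of $\xi_i$ is at most $Cb^q$, so both $a$ and $s^2$ are at most $C/\nu$. By Sobolev embedding, on every such ball

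$$\Pr(\|D\|_{C^5}\ge t)\le2e^{-c\nu t^2},\qquad0<t\le1. \tag{4}$$

Taking $t$ of order $\Lambda b^2$ gives the second assertion.

Suppose $j\le|\hat s|<j+1$ and $jb\le1$. Then $D(\hat s)-D(0)\ge cb^2j^2$ by Eq. 3. The shell is covered by $Cj^{q-1}$ balls of radius one, so Eq. 4 gives the $j$th term of the sum.

Suppose instead that $b|\hat s|\ge1$. Then $\|D\|_\infty\ge c$. For $|\beta|\le1$, the summands of $\partial^\beta D(s)$ are bounded by $C/\nu$. Its variance $\varsigma(s)$ satisfies $\varsigma\le C/\nu$ and $\int\varsigma\le C/(\nu b^q)$. The inequality of Rosenthal (1970) states that $\mathrm E|\sum\zeta_i|^l\le C_l\{(\sum\mathrm E\zeta_i^2)^{l/2}+\sum\mathrm E|\zeta_i|^l\}$ for independent centred variables and $l\ge2$. With $l=q+2$ and Sobolev embedding, it gives

$$\mathrm E\|D\|_\infty^{q+2}\le C\sum_{|\beta|\le1}\int\mathrm E|\partial^\beta D|^{q+2}\le C\nu^{-q/2-1}b^{-q}\le C\nu^{-1}.$$

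Markov's inequality completes the proof. ∎

Let $p_s$ be the normal density with the mean and covariance of $J(s)$.

### Lemma 3

Fix $S$ and $l$. There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le Ce^{-c\nu}$ and the following property. For all $|s|\le S$, the measure $\Pr(\mathcal E,\ J(s)\in\cdot)$ has a continuous density $\tilde p_s$, and

$$|\tilde p_s(y)-p_s(y)|\le C\nu^{-1/2}(1+|y-\mathrm EJ(s)|)^{-l}.$$

**Proof.** We adapt the Fourier method of Bhattacharya and Ranga Rao (1976). Put $\Psi=(\partial^\beta L)_{1\le|\beta|\le4}$ and $a_i=w_i/(b^{q+1}\sigma)$. Then $J(s)=\sum a_i\Psi(s-\xi_i)$, with $|a_i|\le C\nu^{-1/2}$ and $\sum|a_i|\le\nu^C$.

For a small fixed $\eta$, let $\mathcal I=\{i:|w_i|\ge\eta/N,\ |X_i-x|\le\eta\}$. The numbers $Nw_i^2$ sum to one and are at most $C/N$. Those with $i\notin\mathcal I$ sum to at most $C\eta+o(1)$. Hence $|\mathcal I|\ge cN$. For $i\in\mathcal I$ we have $|a_i|\ge c\nu^{-1/2}$. Moreover, on any fixed bounded set the density of $\xi_i$ is of exact order $b^q$ and has gradient $O(b^{q+1})$.

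For no unit vector $\mathbf e$ is $\mathbf e\cdot\Psi$ constant. By compactness, some first partial derivative of $\mathbf e\cdot\Psi$ has modulus at least $2c$ at some point of a fixed ball. Hence there is a fixed finite family of disjoint small cubes with this property: for every $\mathbf e$ and $|s|\le S$, one partial derivative of $\mathbf e\cdot\Psi(s-\cdot)$ has modulus at least $c$ throughout one of the cubes.

Let $\mathcal E$ be the event that each cube contains at least $n_0=\lceil c'\nu\rceil$ of the points $\xi_i$, $i\in\mathcal I$. For small $c'$, Chernoff's bound gives $\Pr(\mathcal E^c)\le Ce^{-c\nu}$.

Condition on the cube, if any, in which each $\xi_i$ lies. The $\xi_i$ remain independent. Suppose $i\in\mathcal I$ and $\xi_i$ lies in the cube attached to $(\mathbf e,s)$. One integration by parts shows that the conditional characteristic function $\varphi$ of $\mathbf e\cdot\Psi(s-\xi_i)$ satisfies $|\varphi(t)|\le C/|t|$. Iterating the general inequality $1-|\varphi(2t)|^2\le4(1-|\varphi(t)|^2)$ then gives $|\varphi(t)|\le(1+ct^2)^{-1/2}$ for all $t$.

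Let $\chi(t)=\mathrm E[e^{it\cdot(J-\mathrm EJ)};\mathcal E]$. A derivative of order at most $l$ affects at most $l$ of the conditionally independent factors. It is therefore bounded by

$$\nu^C(1+c|t|^2/\nu)^{-(n_0-l)/2}.$$

The integral of this bound over $|t|>\nu^{1/7}$ is $O(e^{-c\nu^{2/7}})$.

On $|t|\le\nu^{1/7}$, removing the restriction to $\mathcal E$ changes these derivatives by at most $\nu^Ce^{-c\nu}$. The centred summands of $J$ are $O(\nu^{-1/2})$ and have bounded total variance. So, for complex $t$ with $|t|\le2\nu^{1/7}$,

$$\log\mathrm Ee^{it\cdot(J-\mathrm EJ)}=-\tfrac12t^{\mathsf T}\Sigma(s)t+O(\nu^{-1/2}|t|^3).$$

By Cauchy's inequalities, the derivatives of $\mathrm Ee^{it\cdot(J-\mathrm EJ)}-e^{-t^{\mathsf T}\Sigma(s)t/2}$ are $O(\nu^{-1/2}e^{-c|t|^2})$ for real $|t|\le\nu^{1/7}$. Thus $\chi-e^{-t^{\mathsf T}\Sigma(s)t/2}$ and its derivatives up to order $l$ have $L^1$ norm $O(\nu^{-1/2})$. Fourier inversion proves the lemma. ∎

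Since $\omega\ge e^{-Cu^2}$, we may now fix $S$ and $\Lambda$ so large that both probabilities in Lemma 2 are $o(\sigma+\omega)$. Use the coordinate

$$z=u\,\Sigma_1(0)^{-1/2}\bar As,$$

so that $s=\hat s$ corresponds to $z=T$. We also take $S$ so large that $\phi+|P|$ has integral $o(\omega)$ over the region $|s|\ge S$.

Write a value of $J$ as $(\nabla H,y)$, where $y$ lists the derivatives of orders two to four. Put $B=-\nabla^2H$ and $\kappa=\alpha R_3/R_2$, and fix $\varepsilon\in(0,1)$. Let $F$ be the set of $y$ for which $B$ is positive definite and its least eigenvalue $a$ has a unit eigenvector $\mathbf e$ with

$$|H_3|\le\frac1\varepsilon,\qquad|H_4+\kappa u|\le\varepsilon\kappa u,\qquad a\le\frac{H_3^2}{3(1+3\varepsilon)\kappa u}. \tag{5}$$

Here $H_j$ is the $j$th derivative of $H$ in the direction $\mathbf e$. Define

$$\psi_1=\det B,\qquad\psi_2=|\det B|\,1\{B\text{ is not positive definite}\},\qquad\psi_3=1_F\det B,$$

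$$\rho_j(z)=\Big|\det\frac{ds}{dz}\Big|\int\psi_j(y)\,p_s(0,y)\,dy\quad\text{for }|s|<S,$$

and let $\rho_j=0$ elsewhere.

### Lemma 4

Uniformly in Borel sets $U$,

$$\Pr(T\in U)\le\int_U(\rho_1+\rho_2-\rho_3)+o(\sigma+\omega).$$

**Proof.** We work on $\mathcal E$ and outside the two events of Lemma 2. There $|\hat s|<S$, and $|\nabla^5H|\le Cu$ on $|s|\le S+1$.

*Critical points are almost surely nondegenerate.* This is Bulinskaya's argument (Azaïs and Wschebor, 2009). For fixed $n$, the derivatives of $H$ have nonrandom bounds. A degenerate critical point forces $|\nabla H|+|\det B|\le C_n\eta$ at a point of a grid of mesh $\eta$. By Lemma 3 this has probability $o(\eta^q)$, uniformly over the $O(\eta^{-q})$ grid points. Let $\eta\to0$.

*A critical point $s$ with $y\in F$ is not a global maximum.* Since $a>0$, Eq. 5 gives $H_3\ne0$. Put $\kappa'=(1+2\varepsilon)\kappa u$ and $t=2H_3/\kappa'=O(1/u)$. For large $n$, the fifth order Taylor remainder at $s+t\mathbf e$ is at most $\varepsilon\kappa ut^4/24$. Therefore

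$$H(s+t\mathbf e)-H(s)\ge-\frac{at^2}2+\frac{H_3t^3}6-\frac{\kappa't^4}{24}=\frac{t^2}2\Big(\frac{H_3^2}{3\kappa'}-a\Big)>0 .$$

So the derivatives at $\hat s$ belong to the open set $O=\{B\text{ positive definite}\}\setminus F$.

*The Kac-Rice inequality.* Let $U'$ be an open subset of $\{|s|<S\}$, and let $|\mathbb B_\eta|$ be the volume of a ball of radius $\eta$. If $\hat s\in U'$, the inverse function theorem gives

$$1\le\liminf_{\eta\to0}\frac1{|\mathbb B_\eta|}\int_{U'}|\det B(s)|\,1\{|\nabla H(s)|<\eta,\ y(s)\in O\}\,ds .$$

By Fatou's lemma and dominated convergence, this event has probability at most

$$\int_{U'}\int_O|\det B|\,\tilde p_s(0,y)\,dy\,ds .$$

Outer regularity extends the bound to Borel sets $U'$. Now $|\nabla m(s)|\ge cu|s|$ and $|\nabla^2m|\le Cu$. By Lemma 3 with $l$ large, replacing $\tilde p_s$ by $p_s$ costs at most

$$C\nu^{-1/2}u^q\int(1+u|s|)^{-q-1}ds=O(\nu^{-1/2})=o(\sigma).$$

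Finally, $1_O|\det B|\le\psi_1+\psi_2-\psi_3$. ∎

### Lemma 5

$\int|\rho_1-\phi-\sigma P|=o(\sigma+\omega)$.

**Proof.** Let $G$ be a centred Gaussian symmetric matrix for which $\mathrm EG_{ij}G_{i'j'}$ is symmetric in all four indices. Then, for every nonrandom $B_0$,

$$\mathrm E\det(B_0+G)=\det B_0. \tag{6}$$

This identity is classical (Adler and Taylor, 2007). To verify it, differentiate $\mathrm E\det(B_0+\sqrt tG)$ in $t$. The result pairs the covariance with $\partial^2\det/\partial B_{ij}\partial B_{i'j'}$, which is antisymmetric in $j,j'$, so it vanishes. The Hessian block of $\Sigma^*$ has the required symmetry, by integration by parts.

Under $p_s$ and given $\nabla H=0$, Lemma 1 shows that $B$ has mean $-\nabla^2m(s)+o(b)|z|$. Its covariance is within $o(b)$ of the Hessian block of $c_n\Sigma^*$. The expected determinant is a polynomial in the mean and the covariance. So Eq. 6 gives

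$$\mathrm E[\det B\mid\nabla H=0]=\det(-\nabla^2m(s))+o(b)\,u^{q-1}(1+|z|).$$

The derivative of $\Sigma_1(s)$ consists of covariances between first and second derivatives of $H$, and these are $o(b)$. Hence $\Sigma_1(s)=\Sigma_1(0)+o(\sigma)|z|$. Put $\Theta(z)=-\Sigma_1(0)^{-1/2}\nabla m(s)$. Since $b/u=\sigma$, we obtain

$$\rho_1(z)=\phi(\Theta(z))\det\Theta'(z)+o(\sigma)e^{-c|z|^2},\qquad|s|<S.$$

By Lemma 1,

$$\Theta(z)=z+\sigma\gamma(z)+o(\sigma)|z|^2,\qquad\Theta'(z)=I+\sigma\gamma'(z)+o(\sigma)|z|.$$

In this region $\sigma|z|=O(b)$. Taylor's formula gives

$$\rho_1=\phi\,\{1+\sigma(\operatorname{div}\gamma-z\cdot\gamma)\}+o(\sigma)e^{-c|z|^2},$$

and the main term is $\phi+\sigma P$. The region $|s|\ge S$ contributes $o(\omega)$. ∎

### Lemma 6

There are numbers $\eta(\varepsilon)$, tending to zero as $\varepsilon\to0$, such that

$$\int(\rho_2-\rho_3-\omega Q)^+\le\eta(\varepsilon)\,\omega+o(\sigma+\omega).$$

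**Proof.** Under $p_s$ and given $\nabla H=0$, the matrix $B$ has mean $u(A+o(1))$ and bounded covariance. Hence $\int\rho_2+\omega\le Ce^{-c_0u^2}$ for some $c_0>0$. If $c_0u^2>2\log(1/b)$, this is at most $Cbe^{-c_0u^2/2}=o(\sigma)$, and the lemma follows. So assume that $c_0u^2\le2\log(1/b)$. Then $\delta_nu^2\to0$.

*Reduction to an isotropic model.* Let $(\mathcal W_\beta)$ be a centred Gaussian array with covariance $\Sigma^*$. Let $\rho_j^*$ be defined like $\rho_j$, with $J(s)$ replaced by

$$(-z+\nabla\mathcal W,\ -uA+\nabla^2\mathcal W,\ \nabla^3\mathcal W,\ \nabla^4\mathcal W)$$

and with $|\det(ds/dz)|$ replaced by $1/\det(uA)$. By Lemma 1, the two means differ by $O(\delta_nu)$ and the two covariances by $O(\delta_n)$. On $|y|\le\Lambda'u$, the ratio of the two densities at $(0,y)$ is thus $e^{O(\delta_nu^2)}=1+o(1)$. For a large fixed $\Lambda'$, the set $|y|>\Lambda'u$ contributes $o(\omega)$ to the integrals of $\rho_j$ and $\rho_j^*$, by Gaussian tail bounds. It therefore suffices to study

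$$\rho_j^*(z)=\frac{\phi(z)}{\det(uA)}\,\mathrm E[\psi_j\mid\nabla\mathcal W=z],\qquad B=uA-\nabla^2\mathcal W,\qquad j=2,3.$$

Put $\ell_j=R_j/R_1$. Up to sign, the entries of $\Sigma^*$ are moments of a rotation invariant measure with density proportional to $|\hat L|^2$. So in every orthonormal basis, and for $j\ne1$,

$$\operatorname{Var}\mathcal W_{11}=\ell_2,\qquad\operatorname{Var}\mathcal W_{1j}=\operatorname{Cov}(\mathcal W_{11},\mathcal W_{jj})=\ell_2/3,$$

$$\operatorname{Cov}(\mathcal W_1,\mathcal W_{111})=-\ell_2,\qquad\operatorname{Var}\mathcal W_{111}=\ell_3,\qquad\operatorname{Cov}(\mathcal W_{11},\mathcal W_{1111})=-\ell_3 .$$

A covariance vanishes whenever some index occurs an odd number of times in total.

*Integration over eigenvectors.* For a unit vector $\mathbf e$, let $\alpha_{\mathbf e}=\mathbf e^{\mathsf T}A\mathbf e$. Let $A',B'$ be the compressions of $A,B$ to $\mathbf e^\perp$. The map $(a,\mathbf e,B')\mapsto a\mathbf e\mathbf e^{\mathsf T}+B'$ has Jacobian $|\det(B'-aI)|$. Let $\psi\ge0$ be a function of an eigenpair $(a,\pm\mathbf e)$ and of $y$. By the area formula,

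$$\mathrm E\Big[\sum_{(a,\pm\mathbf e)}\psi\,\Big|\,\nabla\mathcal W=z\Big]=\frac12\iint p^*(a,\mathbf e)\,\mathrm E\big[\,|\det(B'-aI)|\,\psi\mid\nabla\mathcal W=z,\ B\mathbf e=a\mathbf e\big]\,da\,d\mathbf e. \tag{7}$$

Here $d\mathbf e$ is surface measure (counting measure if $q=1$), and $p^*$ is the density of $B\mathbf e$ at $a\mathbf e$:

$$p^*(a,\mathbf e)=\frac{3^{(q-1)/2}}{(2\pi\ell_2)^{q/2}}\exp\Big\{-\frac{(u\alpha_{\mathbf e}-a)^2+3u^2|A\mathbf e-\alpha_{\mathbf e}\mathbf e|^2}{2\ell_2}\Big\}.$$

In terms of $t=u\alpha_{\mathbf e}a/\ell_2$, this equals $p^*(0,\mathbf e)\,e^{t-a^2/(2\ell_2)}$. Under the conditioning in Eq. 7:

- $B'$ has mean $uA'-\frac13(u\alpha_{\mathbf e}-a)I$ and bounded covariance.
- $H_4$ has mean $-(\ell_3/\ell_2)(u\alpha_{\mathbf e}-a)$ and bounded variance.
- $G=H_3/\sqrt{\ell_3}$ is $N(-r\,\mathbf e\cdot z,\,1-r^2)$ and is independent of $(B',H_4)$.

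Let $D_A=\prod_{j\ge2}(\alpha_j-\alpha/3)$, which is the value of $\det(A'-\alpha_{\mathbf e}I/3)$ on $\mathbb S_A$. Define

$$\Pi(d\mathbf e)=\frac{\ell_2^2D_A^2\,u^{q-4}}{2\alpha^2\det A}\,p^*(0,\mathbf e)\,d\mathbf e .$$

The function $\alpha_{\mathbf e}^2+3|A\mathbf e-\alpha_{\mathbf e}\mathbf e|^2$ attains its minimum $\alpha^2$ exactly on $\mathbb S_A$. In the eigenbasis of $A$ it equals

$$\alpha^2+3\sum_{j>k}(\alpha_j-\alpha)(\alpha_j-\alpha/3)\,\mathbf e_j^2+O\Big(\sum_{j>k}\mathbf e_j^4\Big).$$

Also $u^2\alpha^2/\ell_2=v^2$. Laplace's method gives

$$\int p^*(0,\mathbf e)\,d\mathbf e\sim\frac{2\pi^{k/2}}{\Gamma(k/2)}\,\frac{3^{(k-1)/2}\,u^{k-q}\,e^{-v^2/2}}{(2\pi\ell_2)^{k/2}\prod_{j>k}\{(\alpha_j-\alpha)(\alpha_j-\alpha/3)\}^{1/2}} .$$

Comparison with Eq. 2 shows that $\Pi$ has total mass $(1+o(1))\omega$. It concentrates at $\mathbb S_A$ and is invariant under rotations of the eigenspace. Hence $\Pi/\omega\to\varpi$ weakly.

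*Upper bound for $\rho_2^*$.* Apply Eq. 7 with $\psi=|a\det B'|\,1\{a\le0\}$, whose sum over eigenpairs is at least $\psi_2$. Change the variable $a$ to $t$. The conditional expectation of $u^{2-2q}|\det B'\det(B'-aI)|$ is at most $C(1+|t|)^{2q}$. For fixed $t$ it tends to $\det(A'-\alpha_{\mathbf e}I/3)^2$, uniformly in $\mathbf e$. Since $\int_{-\infty}^0|t|e^tdt=1$, we obtain, uniformly in $z$,

$$\rho_2^*(z)\le(1+o(1))\,\omega\,\phi(z). \tag{8}$$

*Lower bound for $\rho_3^*$.* Apply Eq. 7 with $\psi$ equal to $a\det B'$ times the indicator that $a>0$, that $B'-aI$ is positive definite and that Eq. 5 holds. At most one eigenpair contributes, so the sum is at most $\psi_3$.

Keep $t$ fixed, and let $u\to\infty$ while $\mathbf e$ approaches $\mathbb S_A$. Then $B'/u$ approaches the positive definite matrix $A'-\alpha I/3$, and $H_4/u\to-\kappa$, in probability. The last inequality of Eq. 5 becomes $t\le G^2/(3+9\varepsilon)$. By Fatou's lemma, for every $z$,

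$$\liminf\frac{\rho_3^*(z)}\omega\ge Q_\varepsilon(z):=\phi(z)\int_{\mathbb S_A}\mathrm E\Big[1\{\sqrt{\ell_3}\,|G|\le1/\varepsilon\}\int_0^{G^2/(3+9\varepsilon)}te^t\,dt\Big]\varpi(d\mathbf e). \tag{9}$$

Now $\int_0^{G^2/3}te^tdt=1-(1-G^2/3)e^{G^2/3}$. For $G\sim N(-r\zeta,1-r^2)$, completing the square gives

$$\mathrm E\big[(1-G^2/3)e^{G^2/3}\big]=\frac{3\sqrt3\,r^2}{\theta^{3/2}}\Big(1-\frac{\zeta^2}\theta\Big)e^{r^2\zeta^2/\theta}.$$

Hence $Q_\varepsilon$ increases to the integrable function $\phi-Q$ as $\varepsilon\downarrow0$. Put $\eta(\varepsilon)=\int(\phi-Q-Q_\varepsilon)$. By Eq. 9 and dominated convergence, $\int(\omega Q_\varepsilon-\rho_3^*)^+=o(\omega)$. Together with Eq. 8 this proves the lemma. ∎

### Theorem 1

Under Conditions 1, 3 and 5,

$$\sup_U\Big|\Pr(T\in U)-\int_U(\phi+\sigma P+\omega Q)\Big|=o(\sigma+\omega).$$

**Proof.** Lemmas 4-6 give, uniformly in $U$,

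$$\Pr(T\in U)\le\int_U(\phi+\sigma P+\omega Q)+\eta(\varepsilon)\omega+o(\sigma+\omega).$$

The integrand has total integral one. So the same inequality for the complement of $U$ gives the matching lower bound. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

**Remark 1.** The first bound of Lemma 2 needs only $\sigma\to0$ in place of $u\to\infty$. If $\sigma\to0$ and $u$ stays bounded, it gives $\limsup\Pr(|M_n-\mu|>t\sigma)\le Ce^{-ct^4}$ for large $t$. Then $(M_n-\mu)/\sigma$ has no nondegenerate normal limit. So the requirement $Nb^{q+4}\to\infty$ cannot be dropped.

We now return to the random design and the RNW weights. Let $\sigma_n,v_n,\omega_n$ be the values of $\sigma,v,\omega$ when $N$ is replaced by

$$N_n=nh^dg(x)\Big/\!\int K^2 .$$

For functions $\varphi$ on $\mathbb R^d$, write

$$\mathbb G\varphi=\int\varphi(t)g(x+ht)\,dt,\qquad\mathbb G_n\varphi=\frac1{nh^d}\sum\varphi(t_i).$$

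On the ball $|\lambda|\le1/(2\sup|t|K(t))$, put $K_\lambda(t)=K(t)/\{1+\lambda\cdot tK(t)\}$. The map $\lambda\mapsto\mathbb G\log(1+\lambda\cdot tK)$ has gradient $\mathbb G(tK_\lambda)$, which is $O(h)$ at $\lambda=0$. Its Hessian is at most $-\frac49\mathbb G(tt^{\mathsf T}K^2)\le-cI$. So for large $n$ the gradient has a unique zero $\lambda_h=O(h)$ in the ball.

Let $K_*=K_{\lambda_h}$, $f_b(\cdot|x')=L_b*f(\cdot|x')$ and

$$\bar f_n(y)=\frac{\mathbb G\{K_*f_b(y|x+ht)\}}{\mathbb GK_*}.$$

Let $\mu_n$ maximize $\bar f_n$, and put

$$A_n=-\nabla^2\bar f_n(\mu_n),\qquad V_n=\frac{\mathbb G\{K_*^2\operatorname{Cov}(\nabla L_b(\mu_n-Y)\mid X=x+ht)\}}{nh^d(\mathbb GK_*)^2}.$$

These quantities are nonrandom. Finally, let

$$\mathrm{Bias}_n=\frac12\nabla_y\Big\{h^2\sum_{i,j}\Big(\int t_it_jK\Big)\partial_{x_i}\partial_{x_j}f+b^2\Big(\int t_1^2L\Big)\sum_j\partial_{y_j}^2f\Big\}(M|x).$$

### Lemma 7

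Under Conditions 1-4, $\mu_n=M+A^{-1}\mathrm{Bias}_n+o(h^2+b^2)$, $A_n\to A$ and $V_n/\sigma_n^2\to I$.

Moreover, there is a function $\Delta\ge0$ of the covariates, with $\mathrm E\Delta^2=O(1/(nh^d))$, such that the following holds on $\{\Delta\le(nh^d)^{-1/4}\}$ for large $n$. The RNW weights satisfy Condition 5, and

$$N/N_n=1+O(h+b),\quad\mu-\mu_n=O(h^2\Delta),\quad\bar A-A_n=O(\Delta),\quad V-V_n=O(\sigma_n^2\Delta).$$

**Proof.** The argument of Lemma 1 applies to the mixture $\bar f_n$. It gives $\mu_n\to M$, $A_n\to A$ and $V_n/\sigma_n^2\to I$. Expand $\nabla_yf$ to second order about $(x,M)$. The linear and mixed terms integrate to zero, because $\mathbb G(tK_*)=0$ and $L$ is radial. So $\nabla\bar f_n(M)=\mathrm{Bias}_n+o(h^2+b^2)$, which gives the formula for $\mu_n$.

Let $h^2\varphi_1(t)$ be the remainder of $\nabla f_b(\mu_n|x+ht)$ after its linear Taylor polynomial in $t$. Thus $|\varphi_1|\le C|t|^2$. Define also the bounded functions

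$$\varphi_2=\nabla^2f_b(\mu_n|x+ht),\qquad\varphi_3=b^{q+2}\operatorname{Cov}(\nabla L_b(\mu_n-Y)\mid X=x+ht).$$

Let $\Delta$ be the sum of $|(\mathbb G_n-\mathbb G)\varphi|$ as $\varphi$ runs through

$$tt^{\mathsf T}K^2,\quad K_*,\quad tK_*,\quad|t|^2K_*,\quad K_*^2,\quad K_*\varphi_1,\quad K_*\varphi_2,\quad K_*^2\varphi_3 .$$

Each term has second moment $O(1/(nh^d))$.

Suppose $\Delta\le(nh^d)^{-1/4}$, so that $\Delta=O(b)$. The concavity argument above applies to $\mathbb G_n$. It yields a zero $\hat\lambda$ of $\mathbb G_n(tK_\lambda)$ with $|\hat\lambda-\lambda_h|\le C\Delta$. As usual in empirical likelihood (Owen, 2001), the numbers $\tau_i=1/[n\{1+\hat\lambda\cdot t_iK(t_i)\}]$ satisfy the constraints. They are optimal by the inequality of the means, since any competitor $\tau'$ has $\sum\tau_i'/\tau_i=n$. Therefore

$$w_i=\frac{K_{\hat\lambda}(t_i)}{nh^d\,\mathbb G_nK_{\hat\lambda}},\qquad|K_{\hat\lambda}-K_*|\le C\Delta K_* .$$

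This gives the formula for $N/N_n$, the bound $\sum w_i|X_i-x|=O(h)$, and Condition 5.

Both the empirical and the population weights annihilate the linear term in $t$. Also $\nabla\bar f_n(\mu_n)=0$. Hence

$$\nabla\bar f(\mu_n)=h^2\Big\{\frac{\mathbb G_n(K_{\hat\lambda}\varphi_1)}{\mathbb G_nK_{\hat\lambda}}-\frac{\mathbb G(K_*\varphi_1)}{\mathbb GK_*}\Big\}=O(h^2\Delta),$$

and so $\mu-\mu_n=O(h^2\Delta)$. The last two bounds follow in the same way from $\varphi_2$ and $\varphi_3$, which are uniformly Lipschitz in the argument $\mu_n$. ∎

### Theorem 2

Under Conditions 1-4, the RNW estimator has the following properties.

**(i)** Eq. 1 holds for $T_n=V_n^{-1/2}A_n(M_n-\mu_n)$. In particular,

$$d_{TV}(T_n,N(0,I))=\tfrac12\int|\sigma_nP+\omega_nQ|+o(\sigma_n+\omega_n).$$

**(ii)** If $\nabla^3_yf(M|x)\ne0$, the total variation distance $d_n$ from the law of $M_n$ to the set of all normal laws satisfies $d_n\asymp\sigma_n+\omega_n$.

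**(iii)** If moreover $h=b$ and $nh^{d+q+4}/\log n\to t\in(0,\infty)$, then

$$\frac{-\log d_n}{\log n}\to\min\Big\{\frac{\alpha^2g(x)\,t}{2f_0R_2\int K^2},\ \frac1{d+q+4}\Big\}.$$

**(iv)** Suppose that $f(y|x')$ has bounded derivatives up to order five, that $g$ has a Lipschitz gradient near $x$, and that $h^2+b^2=o(\sigma_n)$. Then Eq. 1 also holds for $\sigma_n^{-1}\{A(M_n-M)-\mathrm{Bias}_n\}$.

**Proof.** (i) Call a design good if $\Delta\le(nh^d)^{-1/4}$. The other designs have probability $O((nh^d)^{-1/2})=o(\sigma_n)$. Theorem 1 holds along every sequence of good designs, and hence uniformly over them.

On good designs, $\sigma/\sigma_n\to1$ and $v^2=v_n^2(1+O(h+b))$. If $v_n^2\le4\log(1/b)$, then $\omega/\omega_n\to1$. Otherwise both $\omega$ and $\omega_n$ are $o(\sigma_n)$. In either case $\omega-\omega_n=o(\sigma_n+\omega_n)$.

By Lemma 7,

$$T_n=(I+O(\Delta))\,T+O(h^2\Delta/\sigma_n),$$

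with coefficients that depend on the design only. This affine map changes the Schwartz functions $\phi,P,Q$ by $O(\Delta+h^2\Delta/\sigma_n)$ in $L^1$. The expectation of this bound is

$$O\big(b^{1+q/2}(\sigma_n+h^2)\big),$$

which is $o(\sigma_n)$ because $nh^{d+4}b^{2q+4}\to0$. Averaging over the design proves Eq. 1.

(ii) The upper bound follows from (i). For the lower bound, put $\mathcal T=\nabla_y^3f(M|x)$ and $\tilde z=A^{-1}z$. In the eigenbasis of $A$, the cubic part of the polynomial $P/\phi$ is

$$\frac16\sum_{i,j,l}(\alpha_i+\alpha_j+\alpha_l)\,\mathcal T_{ijl}\,\tilde z_i\tilde z_j\tilde z_l\ne0 .$$

The function $|Q|/\phi$ grows faster than any polynomial along the eigenspace of $\alpha$. So $P$ and $Q$ are linearly independent modulo the functions $p\phi$ with $p$ a polynomial of degree at most two.

Suppose that, along a subsequence, $T_n$ is within $o(\sigma_n+\omega_n)$ of some law $N(a_n,I+B_n)$. Then $\eta_n=|a_n|+|B_n|\to0$. The density of this law is $\phi+p_n\phi+O(\eta_n^2)$ in $L^1$, where $p_n$ has degree at most two and norm of exact order $\eta_n$. Equivalence of norms in finite dimension gives

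$$\sigma_n+\omega_n+\eta_n\le C\eta_n^2+o(\sigma_n+\omega_n),$$

which is impossible.

(iii) Here $\sigma_n=n^{-1/(d+q+4)+o(1)}$ and $\omega_n=e^{-(1+o(1))v_n^2/2}$. Apply (ii).

(iv) For $j=1,2$,

$$K_*^j(t)\,g(x+ht)=g(x)K^j(t)\{1+k_j(t)+O(h^2(1+|t|^2))\},$$

where $k_j$ is odd and $|k_j(t)|\le Ch|t|$. Taylor expansion, the identity $\mathbb G(tK_*)=0$ and the symmetry of the kernels now give

$$\nabla\bar f_n(M)=\mathrm{Bias}_n+O(h^4+b^4),\quad A_n=A+O(h^2+b^2),\quad V_n/\sigma_n^2=I+O(h^2+b^2).$$

Hence $A(\mu_n-M)=\mathrm{Bias}_n+O(h^4+b^4)$. The two standardizations therefore differ by an affine map within $O(h^2+b^2+(h^4+b^4)/\sigma_n)=o(\sigma_n)$ of the identity. ∎

For $d=q=1$ and $h=b$, part (i) and Lemma 7 contain a normal limit at the rate $(nh^4)^{1/2}$, with the variance found by Salha and El Shekh Ahmed (2009).

### Applications

In both examples $K$ and $L$ are standard normal densities, so that $r^2=3/5$ and $\theta=11/5$. Conditions 2-4 are assumed.

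**Example 1.** Let $d=q=1$ and $h=b$, and let $\phi_\theta$ be the $N(0,\theta)$ density. Then

$$v_n^2=\frac{16\pi A^2g(x)}{3f_0}\,nh^6,\qquad\omega_n=\frac{\phi(v_n)}{v_n^3},$$

$$P(z)=\frac{\partial_y^3f(M|x)}{2A^2}(z^3-2z)\phi(z),\qquad Q(z)=\frac{9\sqrt3}{11}\Big(1-\frac{5z^2}{11}\Big)\phi_{11/5}(z).$$

The skewness term cancels on symmetric intervals. Uniformly in $t>0$,

$$\Pr(|T_n|\le t)=2\Phi(t)-1+\frac{18\sqrt3}{11}\,t\,\phi_{11/5}(t)\,\omega_n+o(\sigma_n+\omega_n).$$

Thus spurious peaks raise the probability of a central interval above its normal value. When the third derivative is nonzero, the transition in Theorem 2(iii) occurs at

$$nh^6\sim\frac{f_0}{16\pi A^2g(x)}\log n .$$

For smaller multiples of $\log n$, spurious peaks determine the error. For larger multiples, skewness does.

**Example 2.** Let $Y=M(X)+\epsilon$, where $\epsilon\sim N(0,I_q)$ is independent of $X$ and $M(\cdot)$ has bounded continuous derivatives of orders one to three. Then $P=0$, $k=q$ and $v_n^2=\frac43\,2^{q/2}(4\pi)^{d/2}g(x)\,nh^db^{q+4}$. Although the skewness term vanishes, Theorem 2 gives

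$$d_{TV}(T_n,N(0,I))=\frac{(8/27)^{(q-1)/2}}{2\sqrt2\,\Gamma(q/2)}\,\|Q\|_1\,v_n^{q-4}e^{-v_n^2/2}\,(1+o(1))+o(\sigma_n).$$

For $q=1$ the main term is $\frac{18\sqrt3}{11}\phi(1)\,\omega_n\approx0.686\,\omega_n$.
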